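\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\N{{\mathbb N}}
\def\F{{\mathcal F}}
\def\vp{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title[Stable Pauli phase retrieval]{Lipschitz stable Pauli phase retrieval on Cahill-Casazza-Daubechies sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
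Freeman and Taylor designed frames which do Lipschitz stable phase retrieval on sets of vectors with quickly decaying tails. We study how far this extends when the measurements are prescribed to be $|f|$ and $|\hat f|$. Let $K\subseteq L_2(\R^d)$ be absolutely convex, with a dense span containing $e^{-\pi|x|^2}$ and $x_1e^{-\pi|x|^2}$. We prove that recovery is Lipschitz stable on some translate of $K$ if and only if a single $L_2$ function dominates all elements of $K$ and their Fourier transforms. For the Cahill-Casazza-Daubechies sets built from rank one unitary perturbations of the Hermite basis, with tail bounds a small multiple of $(\beta_n)$, stability can be achieved if and only if $\sum\beta_n^2<\infty$. For filtrations whose union is dense and contains the two functions above, it is impossible when the first subspace has dimension at least two.
\end{abstract}

\maketitle
\allowdisplaybreaks

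\section{Pauli phase retrieval and decaying tails}

Let $L_2$ be the complex space $L_2(\R^d)$, with norm $\|\cdot\|$ and Fourier transform
$$\F f(\xi)=\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\,dx.$$
The \emph{Pauli problem} is to recover a wave function $f$, up to a unimodular scalar, from its position and momentum densities $|f|^2$ and $|\hat f|^2$. We measure the discrepancy in the data by
$$\Delta(f,g)=\big\||f|-|g|\big\|+\big\||\hat f|-|\hat g|\big\|.$$

\begin{definition}
A set $\mathcal S\subseteq L_2$ does \emph{$C$-stable Pauli phase retrieval} if
$$\inf_{|\alpha|=1}\|f-\alpha g\|\le C\Delta(f,g)\qquad\text{for all }f,g\in\mathcal S.$$
It does \emph{stable Pauli phase retrieval} if this holds for some $C$.
\end{definition}

Some restriction on $\mathcal S$ is needed, since the two densities do not determine every state; see \cite{CH,J}, and \cite{FH} for recent work on finitely many quadratures. Liehr, Omer, Pineau and Taylor \cite{LOPT} have shown that no pair of observables determines all pure states stably, although three suitable observables do. Stability for the Pauli problem on subspaces is discussed in \cite{FOPT}. There are infinite-dimensional closed subspaces on which $|f|$ alone gives stable recovery \cite{CDFF,CPT}, but such priors exclude most directions in $L_2$ altogether. For the highly redundant short-time Fourier transform with a Hermite window, local stability at a dense set of signals is proved in \cite{BDPRT}.
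\medskip

Cahill, Casazza and Daubechies \cite{CCD} introduced priors which allow a dense set of directions. Let $\{0\}\ne V_1\subseteq V_2\subseteq\cdots$ be finite-dimensional subspaces of a Hilbert space, with orthogonal projections $P_m$, and let $\beta_2\ge\beta_3\ge\cdots>0$. Put
\begin{equation}\label{E:B}
\mathcal B=\{f:\|f-P_mf\|\le\beta_{m+1}\|f\|\text{ for all }m\in\N\}.
\end{equation}
They proved a H\"older estimate on $\mathcal B$ for frames whose stability constants on $V_m$ grow slowly enough relative to $\beta_m^{-1}$. Freeman and Taylor \cite{FT} showed that a Lipschitz estimate can fail under these hypotheses, and also that it can hold.

\begin{theorem}[Theorem 3.2 of \cite{FT}]\label{T:FT}
Let $V_m$ be spanned by the first $m$ vectors of an orthonormal basis $(e_n)$ of a complex Hilbert space. Suppose that $\alpha_n\searrow0$, $\sum_{n\ge2}\alpha_n<1/200$ and $\beta_n<\alpha_n^2/2$. Then the frame formed by $e_1$ and the vectors $\alpha_ne_1+e_n$ and $\alpha_ne_1+ie_n$, $n\ge2$, does phase retrieval on $\mathcal B$ with Lipschitz constant $5$.
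\end{theorem}

Here $e_1$ serves as a reference wave which dominates the tail in every measurement. The hypotheses force $\sum\beta_n^{1/2}<\infty$. In \cite[Section 4]{FT}, more redundant frames are used to treat spaces $V_1$ of any finite dimension. All of these frames are designed for the prior. It is natural to ask what remains when the measurements are dictated by physics.

\begin{problem}\label{P}
Can a set $\mathcal B\subseteq L_2$ with $\bigcup V_m$ dense do stable Pauli phase retrieval? If so, how slowly may $\beta_n$ decay, and how large may $V_1$ be?
\end{problem}

Our lower bounds use the following assumption.

\begin{definition}
A linear subspace $D\subseteq L_2$ satisfies the \emph{parity condition} if for every set $E\subseteq\R^d$ of positive measure there are a real-valued even $k_1\in D$ and a real-valued odd $k_2\in D$ such that $k_1k_2$ does not vanish a.e.\ on $E$, and there is also such a pair for which $\hat k_1\hat k_2$ does not vanish a.e.\ on $E$.
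\end{definition}

This holds if $D$ contains $e^{-\pi|x|^2}$ and $x_1e^{-\pi|x|^2}$. It also holds if $D$ is dense and invariant under complex conjugation and $f\mapsto f(-\,\cdot)$.
\medskip

Theorem \ref{T:CCD} gives our answer to Problem \ref{P}. If $\sum\beta_n^2$ is smaller than a constant depending on $d$, then a rank one unitary perturbation of the Hermite basis produces a set $\mathcal B$ which does stable Pauli phase retrieval. Conversely, for any strictly increasing filtration whose union is dense and satisfies the parity condition, stability forces
$$\dim V_1=1\qquad\text{and}\qquad\sum\beta_n^2\le1.$$
Thus Theorem \ref{T:FT} has a counterpart for position and momentum which allows decay of order $n^{-s}$ for every $s>1/2$, in place of $s>2$. Under the parity condition this range is optimal, and the multidimensional examples of \cite{FT} have no counterpart. We also characterize, among absolutely convex sets whose span is dense and satisfies the parity condition, those which have a stable translate (Theorem \ref{T:convex}).
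\medskip

Section \ref{S:O} shows that pointwise domination by a reference wave, which is the mechanism in \cite{FT}, is necessary in this setting. The starting point is the link between Lipschitz stability and transversality, used for discrete Fourier phase retrieval in \cite{BEGM}. We pass to Calkin's representation \cite{Cal} and show that winding around a zero of the signal destroys transversality.

Section \ref{S:C} constructs the reference wave. It must dominate a given function in both position and momentum, and its two phase functions must be transversal. These requirements are coupled, since $u$ determines $\hat u$. We meet them by combining a Perron--Frobenius argument with an iteration of random signs in the style of de Leeuw, Kahane and Katznelson \cite{LKK}. We also split into even and odd parts, a familiar device in wavefront sensing \cite{G}. Section \ref{S:E} combines the two results.

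Inequalities between functions are understood a.e., and $M_a$ denotes multiplication by $a$.

\section{An obstruction to stable Pauli phase retrieval}\label{S:O}

Let $D$ be a complex linear subspace of $L_2$. We call $\mathcal S\subseteq L_2$ \emph{$D$-open} if, for every $f\in\mathcal S$ and $k\in D$, we have $f+tk\in\mathcal S$ for all sufficiently small real $t$. How small $t$ must be may depend arbitrarily on $f$ and $k$.

\begin{theorem}\label{T:O}
Let $D$ be dense and satisfy the parity condition. Let $\mathcal S$ be a $D$-open set which does stable Pauli phase retrieval. If $u+zh\in\mathcal S$ for all $z\in\C$ with $|z|<1$, then
$$|h|\le|u|\qquad\text{and}\qquad|\hat h|\le|\hat u|.$$
\end{theorem}

We first turn stability into a spectral gap. Fix a free ultrafilter $\mathcal U$ on $\N$. Equip the weakly null sequences in $L_2$ with the form $\lim_{\mathcal U}\langle g_n,g_n'\rangle$, divide by the null vectors, and complete. We obtain a Hilbert space $\mathcal K$. Letting operators act termwise gives a unital $*$-representation $\pi$ of the bounded operators of $L_2$ on $\mathcal K$.

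\begin{lemma}\label{L:gap}
Let $D$ be dense, and let $\mathcal S$ be $D$-open and do $C$-stable Pauli phase retrieval. Let $0\ne f\in\mathcal S$, and let $a,b$ be unimodular measurable functions with $f=a\bar f$ and $\hat f=b\overline{\hat f}$. Then
$$\|y\|\le C\|y-\pi(M_a\F M_b^*\F)y\|\qquad\text{for all }y\in\mathcal K.$$
\end{lemma}

\begin{proof}
Define conjugate-linear isometric involutions by $Jk=a\bar k$ and $J'k=\F^{-1}(b\overline{\hat k})$. Then $JJ'=M_a\F M_b^*\F$. Let $\Pi$ be the orthogonal projection onto $f^\perp$.

Fix $k\in D$ and let $t\searrow0$. If the unimodular scalar $\alpha_t$ minimizes $\|f+tk-\alpha_t(f-tk)\|$, then $\alpha_t\to1$, and the minimum is at least $t|1+\alpha_t|\,\|\Pi k\|$. The functions
$$(2t)^{-1}\big||f+tk|-|f-tk|\big|$$
are bounded by $|k|$. They tend to $\frac12|k+Jk|$ where $f\neq0$, and vanish elsewhere. The same applies to the Fourier transforms. Stability and dominated convergence give
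$$\|\Pi k\|\le\tfrac C2\big(\|k+Jk\|+\|k+J'k\|\big).$$
By density this holds for all $k\in L_2$. The maps $J,J'$ act termwise on $\mathcal K$, and $\pi(\Pi)=I$. Hence
$$\|y\|\le\tfrac C2\big(\|y+Jy\|+\|y+J'y\|\big)\qquad\text{for all }y\in\mathcal K.$$
Apply this to $y-Jy$. The first term vanishes, and the second is at most $\|J'y-Jy\|+\|y-J'Jy\|=2\|y-JJ'y\|$. Therefore $\|y-Jy\|\le C\|y-JJ'y\|$. Replacing $y$ by $iy$ gives the same bound for $\|y+Jy\|$. Adding the two bounds proves the lemma.
\end{proof}

Such a gap cannot survive a full rotation of a subspace. This is a form of the standard monotonicity of spectral flow, and we include a proof.

\begin{lemma}\label{L:loop}
Let $U$ be a unitary operator and $P\ne0$ an orthogonal projection. Then $I-(I-P+\lambda P)U$ is not bounded below for some unimodular $\lambda$.
\end{lemma}

\begin{proof}
We may assume that $I-U$ is bounded below. Being normal, it then has a bounded inverse $G$. Since $\re\frac z{1-z}=-\frac12$ on the unit circle, $UG+\frac12I$ is skew-adjoint, and so is its compression to the range of $P$. Thus there are unit vectors $y_n=Py_n$ and a scalar $\mu$ with $\re\mu=-\frac12$ such that $PUGy_n-\mu y_n\to0$. The scalar $\lambda=1+1/\mu$ is unimodular, and
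$$\big(I-(I-P+\lambda P)U\big)Gy_n=y_n-\mu^{-1}PUGy_n\to0,$$
whereas $\|Gy_n\|\ge\frac12$.
\end{proof}

To use Lemma \ref{L:loop} we must rotate the phase in position while keeping the phase in momentum fixed. The parity condition makes this possible, because $k_2/k_1$ is real while $\hat k_2/\hat k_1$ is imaginary.

\begin{proof}[Proof of Theorem \ref{T:O}]
The hypotheses are preserved when $\F$ is applied to $D$, $\mathcal S$, $u$ and $h$. So it suffices to prove that $|h|\le|u|$. Let $C$ be a stability constant for $\mathcal S$. Call a pair $(A,B)$ of unitaries on $\mathcal K$ \emph{good} if
$$\|y\|\le C\|y-A\,\pi(\F)B^*\pi(\F)y\|\qquad\text{for all }y\in\mathcal K.$$
If unitaries converge strongly to a unitary, so do their adjoints. Hence a pair of unitaries which is a strong limit of good pairs is good.
\medskip

\emph{Step 1: creating a zero.} Suppose that $\{|h|>|u|\}$ has positive measure. Choose a real even $k_1\in D$ and a real odd $k_2\in D$ such that $E=\{|h|>|u|,\ k_1k_2\ne0\}$ has positive measure. At almost every point of $E$, the map $(u,h,k_2)/k_1$ takes a value in its essential range. Fix such a value $(u_0,h_0,r)$. Then $|h_0|>|u_0|$ and $r\in\R\setminus\{0\}$. Put $f=u-(u_0/h_0)h\in\mathcal S$. There are sets $E_n\subseteq E$ with $0<|E_n|\le1/n$ such that
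\begin{equation}\label{E:En}
|f|+|k_2-rk_1|\le|k_1|/n\qquad\text{on }E_n.
\end{equation}

Consider the compact set
$$X=\{(\phi,s_1,s_2)\in\C\times\R\times\R:|\phi|+|s_1|+|s_2|=1\}.$$
Let $N=|f|+|k_1|+|k_2|$. Define $\Theta:\R^d\to X$ by $\Theta=(f,k_1,k_2)/N$, with $\Theta=(1,0,0)$ where $N=0$. By the spectral theorem, the representation $\Gamma(g)=\pi(M_{g\circ\Theta})$ of $C(X)$ extends to bounded Borel functions. The extension takes bounded pointwise convergent sequences to strongly convergent ones. In the same way, $(\hat f,\hat k_1,\hat k_2)$ gives a representation $\Gamma'$ of the bounded Borel functions on
$$X'=\{(\phi,s_1,s_2)\in\C\times\R\times i\R:|\phi|+|s_1|+|s_2|=1\}.$$

Let $Z=\{\phi=0,\ s_2=rs_1\}\subseteq X$. Then $P=\Gamma(1_Z)$ is the projection onto the kernel of $\Gamma(|\phi|+|s_2-rs_1|)$. By \eqref{E:En}, the weakly null sequence $(|E_n|^{-1/2}1_{E_n})$ defines a unit vector in this kernel. Thus $P\ne0$.
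\medskip

\emph{Step 2: perturbing the zero.} Write $\sigma(z)=z/\bar z$ for $z\ne0$. Fix $w\in\C\setminus(\R\cup i\R)$. On both $X$ and $X'$, the function $s_2-ws_1$ has no zero in $\{\phi=0\}$. So on both sets we may define
$$\Psi_w=\begin{cases}\sigma(\phi),&\phi\ne0,\\ \sigma(s_2-ws_1),&\phi=0.\end{cases}$$
We claim that $(\Gamma(\Psi_w),\Gamma'(\Psi_w))$ is good.

For small $\tau>0$, the function $f_\tau=f+\tau(k_2-wk_1)$ is a nonzero element of $\mathcal S$. It equals $N\cdot(g_\tau\circ\Theta)$, where $g_\tau=\phi+\tau(s_2-ws_1)$. Choose a unimodular function $a_\tau$ with $g_\tau\circ\Theta=a_\tau\,\overline{g_\tau\circ\Theta}$, and choose $b_\tau$ likewise on the Fourier side. By Lemma \ref{L:gap}, the pair $(\pi(M_{a_\tau}),\pi(M_{b_\tau}))$ is good.

Fix $\vp>0$ and let $Y=\{\phi=0\}\cup\{|\phi|\ge\vp\}\subseteq X$. For small $\tau$, the function $g_\tau$ has no zero on the compact set $Y$. Since $\pi(M_{a_\tau})\Gamma(\bar g_\tau)=\Gamma(g_\tau)$, we get
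$$\pi(M_{a_\tau})\Gamma(1_Y)=\Gamma(\sigma(g_\tau)1_Y).$$
As $\tau\searrow0$, we have $\sigma(g_\tau)\to\Psi_w$ uniformly on $Y$. Also $\Gamma(1_Y)\to I$ strongly as $\vp\searrow0$. Hence $\pi(M_{a_\tau})\to\Gamma(\Psi_w)$ strongly. The same argument gives $\pi(M_{b_\tau})\to\Gamma'(\Psi_w)$, which proves the claim.
\medskip

\emph{Step 3: winding.} Fix $0<t<\pi$, take $w=r-\vp e^{it}$, and let $\vp\searrow0$. On $Z$ we have $\Psi_w=\sigma(\vp e^{it}s_1)=e^{2it}$. On $X\setminus Z$, the functions $\Psi_w$ have a unimodular pointwise limit which does not depend on $t$. This is also true on all of $X'$, since there $s_2=rs_1$ forces $s_1=s_2=0$.

Consequently, there are fixed unitaries $A,B$ such that $((I-P+\lambda P)A,B)$ is good for every $\lambda=e^{2it}$ with $0<t<\pi$. By continuity this holds for $\lambda=1$ as well. This contradicts Lemma \ref{L:loop} with $U=A\,\pi(\F)B^*\pi(\F)$.
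\end{proof}

\section{Obtaining a stable reference wave}\label{S:C}

We now show that any square integrable function can be dominated by a reference wave around which recovery is stable.

\begin{theorem}\label{T:C}
There is $L\ge1$, depending only on $d$, such that the following holds with $\eta=1/(4L)$. For every nonzero $W\in L_2$ with $W\ge0$ there is $u\in L_2$ with
$$\|u\|\le L\|W\|,\qquad|u|\ge W,\qquad|\hat u|\ge W,$$
for which the cone
$$\mathcal C(u)=\{\lambda(u+h):\lambda\in\C,\ h\perp u,\ |h|\le\eta|u|,\ |\hat h|\le\eta|\hat u|\}$$
does $3L$-stable Pauli phase retrieval.
\end{theorem}

The function $u$ will be a multiple of $v+e^{i\pi/4}\hat v$, where $v$ is a real even perturbation of
$$v_0(x)=\prod_{j=1}^d\sech(\pi x_j/\sqrt2).$$
Since $\sech(\pi x)$ is its own Fourier transform, we have $\hat v_0=p_0v_0$, where
$$p_0(x)=\prod_{j=1}^d\frac{\sqrt2\cosh(\pi x_j/\sqrt2)}{\cosh(\sqrt2\pi x_j)}.$$
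We will use that
\begin{equation}\label{E:p0}
0<p_0\le2^{d/2}v_0\qquad\text{and}\qquad\hat p_0=p_0.
\end{equation}
It is enough to check this for $d=1$. The inequality follows from $\cosh2y\ge\cosh^2y$. Next, $\sqrt2\cosh y/\cosh2y=\re\sech(y+i\pi/4)$, so $p_0$ is the average of the two functions $v_0(x\pm i\sqrt2/4)$. Shifting contours gives $\hat p_0(\xi)=\cosh(\pi\xi/\sqrt2)\hat v_0(\xi)=p_0(\xi)$.

\begin{lemma}\label{L:env}
For every $0<\delta\le\frac12$ there is $c=c(d,\delta)>0$ with the following property. If $W\ge0$ is even and $\|W\|\le c$, then there is a real even $v\in L_2$ such that
\begin{enumerate}[(i)]
\item $|v|\ge\frac12\max(v_0,W)$ and $\|v-v_0\|\le\delta$;
\item $|\hat v-\hat v_0|\le\delta|v|$;
\item at almost every point, either $v=v_0$ or $|v|\ge v_0/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, constants depend only on $d$ and $\delta$. A \emph{cell} is the union of a cube $j+[0,1]^d$, $j\in\mathbb Z^d$, and its reflection in the origin. The cells $Q$ partition $\R^d$ up to a null set, and $\sup_Qv_0\le C\inf_Qv_0$. For $g\in L_2$ put
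$$S_g=\Big(\sum_Q|\widehat{g1_Q}|^2\Big)^{1/2},\qquad\rho(\xi)=\prod_{j=1}^d(1+|\xi_j|)^{-1}.$$
Then $\|S_g\|=\|g\|$. We need three facts.

\begin{enumerate}[(a)]
\item $\sum_Q\sup_QS_g^2\le C\|g\|^2$.
\item If $g/v_0$ is constant on each cell, then $S_g\le C\|g\|\rho$.
\item For each $M\ge1$ there are signs such that $a=\sum_Q\pm g1_Q$ satisfies $\|(|\hat a|-MS_g)_+\|\le\|g\|/M$.
\end{enumerate}

For (a), it suffices by splitting and translation to treat $g$ supported in $[0,1]^d$. The Sobolev inequality on each unit cube then bounds the sum by $C\|\hat g\|_{H^d}^2\le C'\|g\|^2$. For (b), integration by parts in each variable gives $|\widehat{v_01_Q}|\le C\|v_01_Q\|\rho$. For (c), take independent uniform signs. Then $\mathbb E|\hat a|^4\le3S_g^4$. The inequality $(t-s)_+\le t^2/(4s)$ yields $\mathbb E(|\hat a|-MS_g)_+^2\le S_g^2/M^2$, and we integrate.
\medskip

To keep later corrections from cancelling earlier ones, we expand in the base $B=4/\delta$. A \emph{table} is a sequence $\vp=(\vp_k)_{k\ge1}$ of even measurable functions with values in $\{0,1,-1\}$. We require that only finitely many be nonzero at almost every point, and that $\vp_2,\vp_4,\dots$ be constant on each cell. Set
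$$v_\vp=v_0\Big(1+\sum_kB^k\vp_k\Big),\qquad H_\vp=v_0\max\Big(1,\max_kB^k|\vp_k|\Big).$$
The leading term dominates the sum, so $|v_\vp|\ge H_\vp/2$. An \emph{extension} of a table changes only zero values, and so cannot decrease $H_\vp$.
\medskip

\emph{Claim.} There is $C_1\ge1$ such that, given a table $\vp$, an even $V\ge0$ in $L_2$ and $M\ge1$, we can find an extension $\vp'$ and an even $R\ge0$ with
\begin{gather*}
H_{\vp'}\ge V,\qquad\|v_{\vp'}-v_\vp\|\le C_1M^2\|V\|,\qquad\|R\|\le C_1\|V\|/M,\\
|\F(v_{\vp'}-v_\vp)|\le M^{-1}H_{\vp'}+C_1M^5\|V\|\rho+R.
\end{gather*}

We first use the odd indices. Where $V>H_\vp$, let $k(x)$ be the least odd positive integer with $B^{k(x)}v_0\ge V$. Note that $\vp_{k(x)}(x)=0$. Put $g=B^{k(x)}v_0$ on this set and $g=0$ elsewhere, so that $g\le B^2V$. Choose signs by (c), and enter the sign of the cell containing $x$ as the value $\vp_{k(x)}(x)$. The new table has $H\ge V$. The function $a$ added to $v_\vp$ satisfies
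$$|\hat a|\le MF+R_1,\qquad F:=\sum_Q\big(\sup_QS_g\big)1_Q,$$
where $\|R_1\|\le C\|V\|/M$ and, by (a), $\|F\|\le C\|V\|$.

Next we use the even indices to achieve $H\ge M^2F$. For each cell $Q$, let $k$ be the least even nonnegative integer with $B^k\inf_Qv_0\ge M^2F$ on $Q$. If $k=0$, or if $\vp_k\ne0$ on $Q$, the desired bound already holds there and we put $g'=0$ on $Q$. Otherwise put $g'=B^kv_0$ on $Q$. Then $g'\le CM^2F$, so $\|g'\|\le CM^2\|V\|$. Choose signs for $g'$ by (c), with $M^3$ in place of $M$, and enter them in the table. By (b), the added function $a'$ satisfies
$$|\widehat{a'}|\le CM^5\|V\|\rho+R_2,\qquad\|R_2\|\le C\|V\|/M.$$
The remainders $R_1,R_2$ given by (c) are even, and $MF\le H_{\vp'}/M$. The claim follows with $R=R_1+R_2$.
\medskip

Start with the zero table and $W_0=W+c\rho^{3/4}$, so that $\|W_0\|\le Cc$. For $n\ge0$ let
$$\lambda_n=2^{n+4}/\delta,\qquad M_n=64C_1\lambda_n.$$
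Apply the claim to the current table with $V=W_n$ and $M=M_n$. Call the resulting function $v_{n+1}$, and put $W_{n+1}=\lambda_nR$. Then $\|W_n\|\le64^{-n}\|W_0\|$, and so $\sum M_n^5\|W_n\|\le Cc$.

It follows that $\sum\|v_{n+1}-v_n\|\le Cc$. Thus $v_n$ converges in $L_2$ and a.e.\ to a real even function $v$, and $\|v-v_0\|\le\delta$ if $c$ is small. Since $H_\vp\le2|v_\vp|$ at every stage, only finitely many entries are ever filled at almost every point. Hence $v$ comes from a limiting table, whose function $H$ satisfies $2|v|\ge H\ge\max(v_0,W_n)$ for all $n$. This gives (i) and (iii).

Summing the Fourier estimates in the claim gives
$$|\hat v-\hat v_0|\le\sum_n(M_n^{-1}+\lambda_n^{-1})H+C_2c\rho\le\tfrac\delta4H+C_2c\rho,$$
where $C_2$ does not depend on $c$. Choose a ball outside which $C_2\rho^{1/4}\le\delta/4$. Outside this ball, $C_2c\rho\le\frac\delta4W_0\le\frac\delta4H$. Inside it, $C_2c\rho\le\frac\delta4v_0\le\frac\delta4H$ once $c$ is small. This proves (ii).
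\end{proof}

\begin{proof}[Proof of Theorem \ref{T:C}]
Here the constants $C$ depend only on $d$, and $\delta$ will be fixed in terms of $d$. Apply Lemma \ref{L:env} to $t(W(x)+W(-x))$, where $t=c/(2\|W\|)$. Put $\zeta=e^{i\pi/4}$ and $p=\hat v/v$, so that $p$ is real and even. Define
$$u=v+\zeta\hat v=(1+\zeta p)v.\qquad\text{Then}\qquad\hat u=(p+\zeta)v.$$
Both $|u|$ and $|\hat u|$ are at least $|v|/\sqrt2\ge tW/3$, and $\|u\|\le2(\|v_0\|+1)$. The cone $\mathcal C(u)$ is unchanged when $u$ is multiplied by a nonzero scalar. So $3u/t$ has the required size, and it remains to prove stability on $\mathcal C(u)$.

Let $\omega=u/|u|$ and $\omega'=\hat u/|\hat u|$. The main step is the linear estimate
\begin{equation}\label{E:lin}
\dist(k,\R u)\le L\big(\|\im(\bar\omega k)\|+\|\im(\bar\omega'\hat k)\|\big)\qquad\text{for all }k\in L_2.
\end{equation}
Since $\omega$ and $\omega'$ are even, it suffices to treat odd and even $k$ separately. Let $G=\{v=v_0\}$. Off $G$ we have $|v-v_0|\ge v_0$. Hence Lemma \ref{L:env} and \eqref{E:p0} give
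\begin{equation}\label{E:p}
\|p-p_01_G\|_\infty\le C\delta,\qquad\|p_0-p_01_G\|\le C\delta.
\end{equation}

\emph{Odd functions.} Where $p\ge0$, the arguments of $\omega^2$ and $\omega'^2$ lie in $[0,\pi/2]$. Since $p\ge-C\delta$, for small $\delta$ we have $\re(\bar\zeta\omega^2)\ge\frac12$ and $\re(\bar\zeta\omega'^2)\ge\frac12$ everywhere. Apply the identity $z^2=|z|^2+2iz\im z$ to $z=\bar\omega k$. It gives
$$\re(\bar\zeta k^2)\ge\tfrac12|k|^2-2|k|\,|\im(\bar\omega k)|,$$
and likewise for $\hat k$ and $\omega'$. For odd $k$ we have $\int\hat k^2=\int k(x)k(-x)\,dx=-\int k^2$. Integrating and adding the two inequalities therefore yields
$$\|k\|\le2\big(\|\im(\bar\omega k)\|+\|\im(\bar\omega'\hat k)\|\big).$$

\emph{Even functions.} For a bounded real even function $q$, let $T_q=\F^{-1}M_q\F M_q$ act on the real-valued functions in $L_2$. Then $T_pv=v$, $T_{p_0}v_0=v_0$ and $T_{p_0}^*\hat v_0=\hat v_0$. By \eqref{E:p0}, $T_{p_0}$ is Hilbert--Schmidt with the strictly positive kernel $p_0(x-y)p_0(y)$.

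If $T_{p_0}g=g$, then $|g|\le T_{p_0}|g|$. Pairing with $\hat v_0>0$ shows that equality holds, so $g$ has constant sign. Applying this to $g-sv_0$, with $s$ chosen to make it orthogonal to $v_0$, shows that $g\in\R v_0$. By compactness of $T_{p_0}$, there is $\gamma=\gamma(d)>0$ such that $\|g-T_{p_0}g\|\ge2\gamma\|g\|$ for all real $g\perp v_0$.

The norm of $M_q\F M_{q'}$ is at most $\|q\|_\infty\|q'\|_\infty$. It is also at most the Hilbert--Schmidt norm $\|q\|\|q'\|$. Thus \eqref{E:p} gives $\|T_p-T_{p_0}\|\le C\delta$. We now fix $\delta$ so small that, in addition to the requirement above,
\begin{equation}\label{E:T}
\|g-T_pg\|\ge\gamma\|g\|\qquad\text{for all real }g\perp v_0.
\end{equation}
In particular, $\langle v,v_0\rangle\ne0$.

Write an even $k$ as $k_1+\zeta k_2$, with $k_1,k_2$ real and even. Subtracting a real multiple of $u$ changes neither side of \eqref{E:lin}, so we may assume that $k_1\perp v_0$. Put $r_1=k_2-pk_1$ and $r_2=\hat k_1-p\hat k_2$. Direct calculation gives
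$$|\im(\bar\omega k)|=\frac{|r_1|}{\sqrt2\,|1+\zeta p|},\qquad|\im(\bar\omega'\hat k)|=\frac{|r_2|}{\sqrt2\,|p+\zeta|},$$
and $\F(k_1-T_pk_1)=r_2+p\hat r_1$. Since $\|p\|_\infty\le C$, \eqref{E:T} bounds $\|k_1\|$ by $C(\|r_1\|+\|r_2\|)$. The same then holds for $k_2=r_1+pk_1$. This proves \eqref{E:lin} for all sufficiently large $L=L(d)$.
\medskip

\emph{The nonlinear estimate.} Let $f=\lambda(u+h)$ and $g=\mu(u+h')$ be in $\mathcal C(u)$. We may assume that $\lambda,\mu\ge0$ and $\lambda+\mu>0$. Put $k=f-g$. Then $f+g=(\lambda+\mu)(u+h'')$ with $|h''|\le\eta|u|$, and $|f|+|g|\le(1+\eta)(\lambda+\mu)|u|$. From $|f|^2-|g|^2=\re\big(\overline{(f+g)}\,k\big)$ we obtain
$$|\re(\bar\omega k)|\le(1+\eta)\big||f|-|g|\big|+\eta|k|.$$
The same holds on the Fourier side. As $\langle k,u\rangle$ is real, $\dist(ik,\R u)=\|k\|$. Applying \eqref{E:lin} to $ik$ gives
$$\|k\|\le L(1+\eta)\Delta(f,g)+2L\eta\|k\|.$$
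Since $\eta=1/(4L)$, we conclude that $\|f-g\|\le3L\Delta(f,g)$.
\end{proof}

\begin{remark}
The stability argument also applies to $v=v_0$. In dimension one, this shows that $\mathcal C(u)$ is stable for the explicit state
$$u(x)=\sech(\pi x/\sqrt2)+(1+i)\sech(\sqrt2\pi x).$$
\end{remark}

\section{Sharp examples}\label{S:E}

We begin with priors of the form $u+K$. A set $K$ is \emph{absolutely convex} if it is convex and $zK\subseteq K$ for all complex $|z|\le1$.

\begin{theorem}\label{T:convex}
Let $K\subseteq L_2$, and let $L$ be as in Theorem \ref{T:C}.
\begin{enumerate}[(i)]
\item Suppose that $W\in L_2$ satisfies $|h|\le W$ and $|\hat h|\le W$ for all $h\in K$. Then there is $u$ with $\|u\|\le16L^2\|W\|$ such that $u+K$ does $3L$-stable Pauli phase retrieval.
\item Suppose that $K$ is absolutely convex, and that its span is dense and satisfies the parity condition. If $u+K$ does stable Pauli phase retrieval, then $|h|\le|u|$ and $|\hat h|\le|\hat u|$ for all $h\in K$.
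\end{enumerate}
\end{theorem}

Thus a set as in (ii) has a stable translate exactly when $K$ and $\F K$ are order bounded in $L_2$. In that case the theorem also determines the least possible norm of the reference wave, up to a factor depending only on $d$.

\begin{proof}
(i) We may assume that $W\ne0$. Apply Theorem \ref{T:C} to $4W/\eta$. For $h\in K$, the scalar $s=\langle h,u\rangle/\|u\|^2$ has modulus at most $\eta/4$. Hence
$$u+h=(1+s)\Big(u+\frac{h-su}{1+s}\Big)\in\mathcal C(u).$$

(ii) The set $u+\bigcup_{0<t<1}tK$ is contained in $u+K$ and is $D$-open for $D=\spn K$. It contains $u+zh$ whenever $h\in K$ and $|z|<1$. Now apply Theorem \ref{T:O}.
\end{proof}

We will use the following observation twice. Suppose that $|\sum c_ng_n|\le|u|$ for every finitely supported $(c_n)$ in the unit ball of $\ell_2$. Taking the supremum over a countable dense set of such sequences gives $\sum|g_n|^2\le|u|^2$, and hence
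\begin{equation}\label{E:HS}
\sum\|g_n\|^2\le\|u\|^2.
\end{equation}
Let $(h_\nu)_{\nu\in\N_0^d}$ be the Hermite basis of $L_2$, scaled so that $\hat h_\nu=(-i)^{|\nu|}h_\nu$.

\begin{corollary}
Let $A$ be a bounded operator on $L_2$ whose range is dense and satisfies the parity condition. Some translate of $\{Ag:\|g\|\le1\}$ does stable Pauli phase retrieval if and only if $A$ is Hilbert--Schmidt. In particular, for $s>0$, the Hermite--Sobolev ball
$$\Big\{h:\sum_\nu(1+|\nu|)^s|\langle h,h_\nu\rangle|^2\le1\Big\}$$
has such a translate if and only if $s>d$.
\end{corollary}

\begin{proof}
If $A$ is Hilbert--Schmidt, use Theorem \ref{T:convex}(i) with $W^2=\sum(|Ah_\nu|^2+|\F Ah_\nu|^2)$. The converse follows from Theorem \ref{T:convex}(ii) and \eqref{E:HS}. Finally, $\sum(1+|\nu|)^{-s}$ converges exactly when $s>d$.
\end{proof}

We now return to the sets \eqref{E:B}.

\begin{theorem}\label{T:CCD}
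There is $c_d>0$ such that the following holds for all $\beta_2\ge\beta_3\ge\cdots>0$.
\begin{enumerate}[(i)]
\item Suppose either that $(e_n)$ is the Hermite basis, ordered by degree, and $\sum\beta_n^2\le c_d$, or that $(e_n)$ is any orthonormal basis of $L_2$ and $\sum n^{-1/2}\beta_n\le c_d$. Then there is a unitary $U$, with $U-I$ of rank one, such that for $V_m=\spn\{Ue_1,\dots,Ue_m\}$ the set $\mathcal B$ does $3L$-stable Pauli phase retrieval.
\item Let $\{0\}\ne V_1\subseteq V_2\subseteq\cdots$ be finite-dimensional subspaces whose union is dense and satisfies the parity condition. If $\mathcal B$ does stable Pauli phase retrieval, then
$$\dim V_1=1\qquad\text{and}\qquad\sum_{m\ge2}\beta_m^2\dim(V_m/V_{m-1})\le1.$$
\end{enumerate}
In particular, stability holds for some rank one unitary perturbation of the Hermite basis and some positive multiple of $(\beta_n)$ if and only if $\sum\beta_n^2<\infty$.
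\end{theorem}

\begin{proof}
(i) For $k\ge1$ put
$$G_k=\Big(\sum_{2^k\le n<2^{k+1}}\big(|e_n|^2+|\hat e_n|^2\big)\Big)^{1/2},\qquad W_0=\sum_{k\ge1}\beta_{2^k}G_k.$$
For any orthonormal basis,
$$\|W_0\|\le\sqrt2\sum_k2^{k/2}\beta_{2^k}\le3\sum_nn^{-1/2}\beta_n.$$
For the Hermite basis we use Mehler's formula
$$\sum_\nu r^{|\nu|}h_\nu(x)^2=\Big(\frac2{1-r^2}\Big)^{d/2}\exp\Big(-2\pi\frac{1-r}{1+r}|x|^2\Big),\qquad0\le r<1.$$
The functions occurring in $G_k$ have degree at most $N$, for an integer $N\ge1$ comparable to $2^{k/d}$. Taking $r=1-1/(2N)$, so that $r^N\ge\frac12$, gives
$$G_k(x)\le C2^{k/4}\exp(-c\,2^{-k/d}|x|^2),$$
with constants depending only on $d$. Hence, for $j\le k$,
$$\langle G_j,G_k\rangle\le\|G_j\|_1\|G_k\|_\infty\le C2^{(j+k)/2}2^{-(k-j)/4}.$$
By Schur's test, $\|W_0\|^2\le C\sum2^k\beta_{2^k}^2\le2C\sum\beta_n^2$.

Let $W=2W_0+3\beta_2(|e_1|+|\hat e_1|)$. In both cases, a sufficiently small $c_d$ ensures that $\|W\|\le\eta/(2L)$ and $\beta_2\le\eta/6$. Theorem \ref{T:C}, applied to $2W/\eta$, gives a function of norm at most one. Multiplying it by a suitable scalar, we obtain a unit vector $u$ such that $\mathcal C(u)$ is $3L$-stable and
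$$W\le\tfrac\eta2|u|,\qquad W\le\tfrac\eta2|\hat u|,\qquad\langle u,e_1\rangle\le0.$$
Put $y=(e_1-u)/\|e_1-u\|$ and $Ug=g-2\langle g,y\rangle y$. Then $U$ is unitary and $Ue_1=u$.

Let $0\ne f\in\mathcal B$. Since $\beta_2\le\frac12$, we can write $f=\lambda U(e_1+h)$ with $h\perp e_1$ and $\|f\|\le2|\lambda|$. Thus $\sum_{n\ge m}|\langle h,e_n\rangle|^2\le4\beta_m^2$ for all $m\ge2$. The Cauchy--Schwarz inequality on each dyadic block gives $|h|\le2W_0$ and $|\hat h|\le2W_0$. As $\|e_1-u\|\ge\sqrt2$ and $\|h\|\le2\beta_2$,
$$|Uh|\le|h|+\sqrt2\|h\|(|e_1|+|u|)\le W+3\beta_2|u|\le\eta|u|.$$
In the same way $|\F Uh|\le\eta|\hat u|$. Since $Uh\perp u$, we have $f\in\mathcal C(u)$. Therefore $\mathcal B\subseteq\mathcal C(u)$.
\medskip

(ii) Let $D=\bigcup V_m$ and
$$\mathcal S=\{f\in D:\|f-P_mf\|<\beta_{m+1}\|f\|\text{ for all }m\}\subseteq\mathcal B.$$
For nonzero vectors in a fixed $V_n$, only finitely many of these strict inequalities impose a restriction. So $\mathcal S$ is $D$-open, and it contains $V_1\setminus\{0\}$.

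Suppose that $u,h\in V_1$ are linearly independent. Then $u+zh\in\mathcal S$ for all $z\in\C$. Theorem \ref{T:O} gives $t|h|\le|u|$ for all $t>0$, which is impossible. Thus $V_1$ is spanned by a unit vector $u$.

Let $(g_n)$ list orthogonal bases of the spaces $V_m\ominus V_{m-1}$, $m\ge2$, where the vectors from the $m$th space have norm $\beta_m$. Let $h=\sum c_ng_n$, with $(c_n)$ finitely supported and in the unit ball of $\ell_2$. Then $\|h-P_mh\|\le\beta_{m+1}$ and $\|u+zh\|\ge1$. Hence $u+zh\in\mathcal S$ for $|z|<1$. Theorem \ref{T:O} gives $|h|\le|u|$, and \eqref{E:HS} gives the stated bound.
\medskip

For the last assertion, sufficiency follows from (i). For necessity, let $U$ be unitary with $U-I$ of rank one. Then $\spn\{Uh_\nu\}$ is dense and contains every finite Hermite expansion in the kernel of $U-I$. Membership in this kernel imposes at most two real linear conditions. So the span contains a nonzero real even and a nonzero real odd finite Hermite expansion. These functions and their Fourier transforms are polynomials times a Gaussian, and so are nonzero a.e. Thus the parity condition holds and (ii) applies.
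\end{proof}

\begin{remark}
The positive results choose the reference wave to suit the prior, and they compare two signals which both lie in the prior. The negative results rule out Lipschitz estimates. They do not decide uniqueness or H\"older stability beyond the threshold. We do not know whether the parity condition can be removed from Theorem \ref{T:O}.
\end{remark}

\end{document}
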